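# On the Exact Phase Space of Block-Hiding Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We chart the phase space of block-hiding strategies in the standard model of selfish mining. One miner, with relative hashing power $q<\frac12$ and tie parameter $\gamma<1$, keeps one secret branch in a network without delays and maximizes her long-run share of the blocks. We prove that a threshold strategy is optimal and that the phase space has three parts.

In the first part the Standard strategy is optimal. Its boundary coincides with the Eyal–Sirer curve exactly for $\gamma\ge 0.212\ldots$. The second part consists of infinitely many phases in which the miner never works from behind and her revenue is a rational function. The third part contains every point with $q\ge\min\{\frac38,\frac{1+\sqrt5}{2}(1-\gamma)\}$, and there each point is a phase of its own: no regenerative strategy is optimal at two of its points. The optimal revenue fails to be differentiable on a dense subset of this part, so it has no piecewise analytic formula.

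## 1 Introduction

Bitcoin [1] records its transactions in a chain of blocks. Miners compete to add the next block, and only blocks that stay in the longest chain are rewarded. The protocol asks a miner to announce each block at once and to work on the longest chain she knows, but it cannot make her do either. Eyal and Sirer [2] and Bahack [3] showed that hiding blocks can raise her share of the rewards.

Two numbers describe such a miner: her relative hashing power $q$, and the fraction $\gamma$ of the other miners who follow her in a tie. Shomer [4] treated the $\gamma,q$ plane as a phase space and labelled each point by the best of three strategies. He found three regions, separated by algebraic curves. Nayak et al. [5] drew a similar chart for a longer list of strategies. Behind both charts lies the question of what the picture becomes when all strategies compete.

Sapirshtein, Sompolinsky and Zohar [6] set up the corresponding decision problem and solved truncations of it numerically. They observed that good strategies sometimes work from behind, and that the Eyal–Sirer threshold appears tight for large $\gamma$. Kiayias et al. [7] proved bounds on the threshold for Standard mining. At $\gamma=0$ it has been computed to be about $0.3294$ [8, 12]. Sakurai, Nakai and Shudo [9] enclosed it in intervals of width below $10^{-3}$, in a model with two tie parameters.

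Exact revenues are known for particular families of strategies. These include strategies that trail by a fixed depth [10], and a family that never trails, optimized by Doger and Ulukus [11], who leave trailing for future work. The closest work is by Lee [12]. He proves that a stationary optimal strategy exists and that it trails by at most a logarithm of the fork length. He notes that this does not locate the point where the miner gives up, and he discusses why a simple formula has been hard to find.

In this paper we determine the phase space for the model of [6]. We locate the give-up points at large deficits, find the exact boundaries of the regions, and prove that no piecewise analytic formula for the optimal revenue exists.

## 2 Three Kinds of Mining Strategies

### 2.1 The moves

Throughout, $0<q<\frac12$, $0\le\gamma<1$, and
$$p=1-q,\qquad \delta=1-\gamma,\qquad r=\frac pq,\qquad x=\frac{q}{p-q}=\frac1{r-1},\qquad y=pq .$$
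The letter $K$ denotes constants that are bounded on compact sets of parameters.

A state is a triple $(z,h,f)$. Counted from the last common block, the main branch has $h$ blocks and the miner's branch has $h+z$. We call $h$ the *stake*, $z$ the *lead* and $-z$ the *deficit*. The flag $f\in\{0,1\}$ says whether a match is in force. We omit it when $z<0$ or $h=0$. Play starts at the *origin* $(0,0)$. Before waiting for the next block the miner may:

- **abandon** her branch and return to the origin;
- **override**, if $z\ge1$, which settles $h+1$ of her blocks and leads to $(z-1,0)$;
- **match**, if the last block was standard, $z\ge0$ and $h\ge1$, which sets $f=1$.

The next block has three possible effects.

- With probability $q$ it is hers, and the state becomes $(z+1,h,f)$.
- With probability $pf\gamma$ it is a standard block on her branch, called a *switch*. This settles $h$ of her blocks and leads to $(z-1,1,0)$.
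- Otherwise the state becomes $(z-1,h+1,0)$.

After $t$ blocks, let $M_t$ be the number of her settled blocks and $N_t$ the height of the public chain. The height rises by one at each standard block and each override. Her *revenue* is $\mathbb E\liminf M_t/N_t$, and $\rho^*(q,\gamma)$ is its supremum over all randomized, history-dependent strategies.

This is the model of [6], whose denominator is $N_t-h_t$. Theorem 1 bounds the upper limit as well, so the two optima agree. Unlike [4], the model counts long-run revenue and gives no help in a tie reached from behind.

A strategy is *regenerative* if it starts afresh at each return to the origin and the mean time between returns is finite. Its revenue is then $\mathbb EM/\mathbb EN$, taken over one cycle.

### 2.2 Standard, no-trail and trailing strategies

For $L\ge0$, let $S_L$ be the strategy that always matches, abandons as soon as $z=-1$, and overrides exactly when $z=1$ and $h\ge L$. Write $\rho_L$ for its revenue. Thus $S_0$ is the **Standard** strategy and $\rho_0=q$. The others are **no-trail** block-hiding strategies, and $S_1$ is the strategy of Eyal and Sirer. The family resembles that of [11], where lengths are counted from the start of the attack.

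A **trailing** strategy sometimes keeps working from behind. To value this, fix a *price* $\rho\in[q,q/p]$ and call $M-\rho N$ the *gain*, as in [6]. In a *chase* the miner starts with deficit $d\ge0$ and stake $h$. She may abandon at any time, and she overrides on first reaching lead 1. Let $J_d(h)$ be her best expected gain. It does not depend on $\gamma$.

Define polynomials by $Q_{-1}=Q_0=1$ and $Q_d=Q_{d-1}-yQ_{d-2}$, and put
$$b_d=\rho\Big(1+\sum_{j=1}^{d+1}(r+r^2+\dots+r^j)\Big)-1+\frac{yQ_d'(y)}{Q_d(y)} .\tag{2.1}$$
For example, $b_1=\rho/q^2-1/(1-y)$.

### 2.3 Goal and results

Our goal is to find the best strategy at every point of the phase space.

**Theorem 1.** *At every point there are integers $L_0\le L_1$ and $h_1,h_2,\dots$ such that the following regenerative strategy is optimal:*

- *match whenever possible;*
- *override exactly when $z=1$ and $h\ge L_f$;*
- *abandon exactly when $z=-d<0$ and $h<h_d$.*

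*Every strategy has $\limsup M_t/N_t\le\rho^*$ almost surely. For all large $d$, $h_d$ is the least integer above $b_d-\epsilon_d$, where $b_d$ is taken at price $\rho^*$ and $0\le\epsilon_d\le e^{-r^d/K}$. In particular $h_d\sim\rho^*x^2r^{d+3}$.*

**Theorem 2.** *For $q\le\frac13$ let $X(q)$ be $J_1(2)$ at price $q$, as given by the recursion (4.3). The Standard strategy is optimal if and only if $q\le \frac13$ and*
$$\gamma\le\gamma^*(q):=1-\frac{q}{(1-2q)(1-X(q))}.$$
*The function $\gamma^*$ is continuous and strictly decreasing, with a zero $q_0\in(0.32939,0.32940)$. There is $q_1\in(0.3058,0.3059)$ such that $X(q)=0$ exactly for $q\le q_1$. Hence the Eyal–Sirer threshold $q=\frac{1-\gamma}{3-2\gamma}$ is the true one if and only if $\gamma\ge\gamma^*(q_1)=0.212\ldots$. On $(q_1,q_0)$, the points where $\gamma^*$ is not differentiable are dense.*

We shall see that $\max_\ell\rho_\ell$ is attained. Let $\mathcal P_L$ be the set of points where $L$ is the least maximizer and $\rho^*=\rho_L$. The *trailing region* $\mathcal T$ consists of all remaining points.

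**Theorem 3.** *Let $L$ be the least maximizer of $\rho_\ell$ at a point.*

*(a) The point lies in $\mathcal P_L$ if and only if, at price $\rho_L$,*
$$J_1(L+1)=0\qquad\text{and}\qquad p^2\delta\big(\gamma J_1(2)+\delta J_1(L+2)\big)\le\sigma_L.\tag{2.2}$$
*Here $\rho_L$ and $\sigma_L$ are rational functions of $q,\gamma$, given in Section 5.*

*(b) Each of $\mathcal P_1,\mathcal P_2,\dots$ has interior points arbitrarily close to the corner $q=0$, $\gamma=1$.*

*(c) The region $\mathcal T$ is relatively open. It contains every point with $q\ge\frac38$ or $q\ge\varphi(1-\gamma)$, where $\varphi=\frac{1+\sqrt5}2$. The constant $\varphi$ cannot be lowered.*

**Theorem 4.** *In the trailing region:*

*(a) Every optimal regenerative strategy works at arbitrarily large deficits with positive probability.*

*(b) No strategy is regenerative and optimal at two different points of $\mathcal T$.*

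*(c) On every segment of $\mathcal T$ with $\gamma$ fixed, the points where $\rho^*$ is not differentiable in $q$ are dense.*

## 3 Setup

### 3.1 A stopping problem

The *race* is the process in which the miner matches whenever she can and otherwise waits. It is driven by independent letters: her block, a friendly standard block, or another standard block, with probabilities $q,p\gamma,p\delta$. A friendly block is a switch when a match is in force. The lead is a simple random walk with drift $q-p$. We let the race start from any lead and any stake $h\ge0$.

A *rule* is a stopping time of the letters with finite mean. When it stops, the miner overrides if $z=1$ and abandons otherwise. If she has seen $n$ standard blocks, then
$$(M,N)=\begin{cases}(h+n+1,\ n+1)&\text{if she overrides,}\\ (h+j-1,\ n)&\text{if she abandons and the last switch was standard block } j,\\ (0,\ n)&\text{if she abandons with no switch.}\end{cases}\tag{3.1}$$

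A *round* is a rule that starts at the origin and takes at least one step. Let $\rho^\circ$ be the supremum of $\mathbb EM/\mathbb EN$ over rounds. The one-step round and Wald's identity give $q\le\rho^\circ\le q/p$.

At price $\rho=\rho^\circ$, let $W(z,h,f)$ be the best expected gain of a rule. Let $C(z,h,f)$ be the best among rules that take at least one step.

No block settles unless the walk visits $z\ge0$. From deficit $d$ this has probability $r^{-d}$ and, given that it happens, takes mean time $d/(p-q)$. Moreover $M$ is at most $h+1$ plus the time of the last such visit. Writing $z^-=\max(-z,0)$, we get a bound of the kind used in [6, 12]:
$$\max\{W,\ C+pq\}\le\mathbb E\sup M\le r^{-z^-}\big(h+K(1+|z|)\big).\tag{3.2}$$

We use the basic theorem of optimal stopping [13, Ch. 3]. If the payoffs satisfy $\mathbb E\sup Y_t<\infty$ and $Y_t\to-\infty$, then the value obeys the one-step optimality equation, and it is optimal to stop when the payoff first equals the value. By (3.2) the theorem applies here. This stopping time has finite mean, since each step costs $p\rho$ on average. We call it *the optimal rule*.

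**Lemma 5.**

*(a) $C(0,0)=W(0,0)=0$.*

*(b) $W$ and $C$ are nondecreasing in $h$ and $f$, while $W-h$ and $C-h$ are nonincreasing in $h$. If $z<0$ and $C(z,h)\ge0$, then $C(z,h')>0$ for $h'>h$.*

*(c) There is a locally bounded integer $\bar L$ such that $C(1,h,f)<h+1-\rho$ for $h\ge\bar L$.*

*(d) $C(z,h,f)>h+1-\rho+W(z-1,0)$ for $z\ge2$.*

*(e) $W>0$ at every state with $z\ge0$ other than the origin.*

*Proof.* (a) No round has positive expected gain. Rounds whose ratios tend to $\rho^\circ$ have bounded $\mathbb EM$ by (3.2), hence bounded $\mathbb EN$. Their expected gains therefore tend to 0.

(b) By (3.1), an extra switch cannot lower the gain of a fixed rule. Its expected gain is affine in $h$, with slope the probability of a switch or an override. If it takes a step from $z<0$ and has nonnegative expected gain, this slope is positive.

(c) From a tie, with probability at least $\eta=p\delta(1-1/r)$, the next block is standard, is not a switch, and is followed by no return to a tie. Bounding the slopes gives
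$$W(0,h,f)\le(1-\eta)h,\qquad C(1,h,f)\le C(1,0)+(1-p\delta\eta)h .\tag{3.3}$$
The second inequality proves (c).

(d) Put $\mu=(1-\rho)p/(p-q)>1-\rho$. Waiting for lead 1 and overriding gains $h+1-\rho+(z-1)\mu$ on average. It remains to show that $W(z-1,0)<(z-1)\mu$.

In the race, $M_t-\rho N_t+h_t+\mu z_t$ is a martingale with bounded steps. Follow the optimal rule from $(z-1,0)$ until it stops or reaches a tie. At that moment $W<h_t+\mu z_t$: in the first case because $\mu>1-\rho$, and in the second by (3.3). Optional stopping gives the claim.

(e) For $z\ge1$, use an override or (d). At a tie with $h\ge1$, one step gains $q(h+1)-\rho\ge2q-q/p>0$. ∎

### 3.2 Rounds are enough

Regard matching as automatic, and declining to match as a move that lowers $f$. By Lemma 5, no move raises
$$Z=M-\rho N+W(\text{state}),$$
and waiting changes $Z$ by $C-W\le0$ on average. Call a move, or a decision to wait, *tight* if it loses nothing in this sense.

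**Lemma 6.** *We have $\rho^*=\rho^\circ$, and every strategy has $\limsup M_t/N_t\le\rho^*$ almost surely. A regenerative strategy is optimal if and only if almost surely all its decisions are tight.*

*Proof.* Repeating rounds gives $\rho^*\ge\rho^\circ$. For an arbitrary strategy, $Z_t$ is a martingale minus the accumulated losses.

Suppose the miner waits at $s_t$. The number of newly settled blocks plus the next value of $W$ is nonnegative and has mean at most $W(s_t)+1$. The nonzero transition probabilities take finitely many values. So the next martingale difference is $O(1+W(s_t))$.

Let $R_t$ be the number of her blocks minus the number of standard blocks. By Hoeffding's inequality and Borel–Cantelli, almost surely, for all large $t$ and all $t'\le t$,
$$R_t-R_{t'}\le K\log t-\tfrac12(p-q)(t-t').$$
Take $t'$ to be the last visit to the origin. Then $z_t\le R_t-R_{t'}$ and $h_t,|z_t|\le t-t'$. Hence $t-t'=O(\log t+z_t^-)$, and (3.2) gives $W(s_t)=O(\log t)$.

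A martingale whose differences $\xi_t$ satisfy $\sum t^{-2}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]<\infty$ almost surely is $o(t)$ [14, Theorem 2.18]. Thus $M_t-\rho N_t\le Z_t\le o(t)$. Since $N_t\ge(p-o(1))t$, the first assertion follows.

In a cycle of length $\tau$ with finite mean, we have $M,N\le\tau$, $W(s_t)\le K(t+1)$ and $t\,\mathbb P(\tau>t)\to0$. Stop at $\min(\tau,t)$ and let $t\to\infty$. This shows that $\mathbb E[M-\rho^*N]$ is minus the expected total loss, which proves the second assertion. ∎

### 3.3 Dependence on the parameters

Call a rule *$K$-short* if, after $t$ blocks, it continues only when the lead has fallen by at most $K+\sqrt t$.

**Lemma 7.** *On a compact set of parameters, the functions $\mathbb EM$ and $\mathbb EN$ of the $K$-short rules from a fixed state are equicontinuous, and can be differentiated in $q$ term by term. The derivative of $\mathbb EN$ is bounded independently of the rule and the starting state. For $K$-short rounds, the derivative of the revenue is uniformly bounded. The function $\rho^*$ is continuous.*

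*Proof.* By Hoeffding's inequality, the durations of these rules have a uniform exponential tail. Up to a fixed time there are only finitely many rules, and their expectations are polynomials. This gives equicontinuity.

The probability of a word of length $t$ has logarithmic derivative in $q$ at most $t/q$ in absolute value. Also $N\le t+1$, and $M\le t$ for a round. This gives the statements about derivatives.

By (3.2), the optimal rules from a fixed state are all $K$-short for a single $K$. So $\rho^*$ is locally the supremum of an equicontinuous family. ∎

## 4 Trailing Strategies

### 4.1 Solving the chase

In a chase we allow any real stake $h\ge0$. Put $J_{-1}(h)=h+1-\rho$. Let $c_d(h)$ be the best expected gain when at least one step is taken, so that
$$J_d=\max\{0,c_d\},\qquad c_d(h)=-p\rho+qJ_{d-1}(h)+pJ_{d+1}(h+1).$$
A miner who never gives up wins with probability $r^{-d-1}$. Given a win, she sees $x(d+1)$ standard blocks on average. Hence
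$$\max\{J_d(h),\ c_d(h)+pq\}\le\mathbb E\sup M= r^{-d-1}\big(h+1+x(d+1)\big).\tag{4.1}$$

As in Lemmas 5 and 7, $c_d(h)$ is continuous in $(q,\rho)$ and nondecreasing in $h$, with slope at most $r^{-d-1}$. Let $\theta_d=\inf\{h\ge0:c_d(h)>0\}$. If $\theta_d>0$, the argument of Lemma 5(b) shows that $c_d(h)$ has the sign of $h-\theta_d$.

We cut the chase at its record deficits. *Stage $d$* starts at deficit $d$ and ends with a win at lead 1 or a loss at deficit $d+1$. Let $H$ count its standard blocks. Appendix A.1 shows that the stage is won with probability $P_d=(r-1)/(r^{d+2}-1)$, and that
$$\mathbb E[\text{gain of the stage}]=P_d\,(h-b_d),\qquad \mathbb E[H-1\mid\text{loss}]\le x,\qquad b_d=\rho x^2r^{d+3}+O(d).\tag{4.2}$$
In particular $c_d(h)>0$ whenever $h>b_d$.

**Lemma 8.** *Suppose that $\rho=\rho^*$ or $q\le\frac13$.*

*(a) For $d\ge0$,*
$$J_d(h)=\max\big\{0,\ P_d(h-b_d)+\mathbb E[J_{d+1}(h+H);\text{loss}]\big\}.\tag{4.3}$$
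*Replacing $J_D$ by zero in this recursion and letting $D\to\infty$ gives $J_d$.*

*(b) If $b_{j+1}\ge b_j+1$ for all $j\ge d$, then $J_d(h)\le r^{-d-1}(h-b_d+x^2)^+$.*

*(c) For all large $d$, locally uniformly in the parameters, $0\le b_d-\theta_d\le e^{-r^d/K}$.*

*Proof.* (a) We first check that $J_0(0)\le1-\rho$. If $\rho=\rho^*$, then $J_0(0)\le W(0,0)=0$. If $q\le\frac13$, then $N\ge M$ and (4.1) give $J_0(0)\le(1-\rho)x\le1-\rho$. In both cases it follows that $J_0\le J_{-1}$.

A miner at deficit $d-1$ can copy the optimal rule of a miner at deficit $d$ until the latter stops or reaches a tie. Therefore $J_d\le J_{d-1}$ for all $d$. So if $J_d(h)>0$, the value stays positive throughout stage $d$, and the optimal rule completes the stage. Completing the stage is always allowed, which proves (4.3).

The error of the truncation is at most the expectation of $J_D$ on entering stage $D$. It tends to zero by (4.1) and (4.2).

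(b) Call the claimed bound $U_d(h)$, and consider the function
$$P_d(h-b_d)+\mathbb E[U_{d+1}(h+H);\text{loss}]$$
for all real $h$. It is nondecreasing, with slope at most $P_d+(1-P_d)r^{-d-2}=r^{-d-1}$. At $h=b_d-x^2$ it is at most $-P_dx^2+r^{-d-2}x\le0$. Hence it is at most $U_d$ everywhere. By backward induction every truncation in (a) is at most $U_d$, and so is the limit.

(c) For large $d$, (4.2) and (b) give $0<b_d-x^2\le\theta_d\le b_d$. By continuity, the second term in the maximum in (4.3) vanishes at $h=\theta_d$. Applying (b) to $J_{d+1}$ gives
$$b_d-\theta_d\le x\,\mathbb E\big[(H-b_{d+1}+b_d+x^2)^+;\text{loss}\big].$$
Counting paths gives $\mathbb P(H=k+1,\text{loss})\le(4y)^k$. Since $4y<1$ and $b_{d+1}-b_d\ge r^d/K$, the claim follows. ∎

The next lemma is checked in Appendix A.2. It corresponds to the bound $0.361$ for immediate release in [7].

**Lemma 9.** *If $q\le0.36$, then $b_{d+1}\ge b_d+1$ for all $d\ge1$. If the hypothesis of Lemma 8 also holds, then $J_1(1)=0$.*

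### 4.2 Proof of Theorem 1

By Lemma 6, repeating the optimal round is an optimal strategy, and the almost sure bound holds. By Lemma 5, this round has the stated form.

For $h\ge\bar L$ it is optimal to override on reaching lead 1, so $C(-d,h)=c_d(h)$. In particular each $h_d$ is finite. For $h<\bar L$ we have $C(-d,h)\le c_d(\bar L)$. Thus, once $\theta_d>\bar L$,
$$C(-d,h)\text{ has the sign of }h-\theta_d.\tag{4.4}$$
Lemma 8(c) and (4.2) complete the proof. ∎

## 5 No-Trail Strategies

Put
$$\Delta=\frac\rho q-1\in[0,1/r],\qquad u=x(1-\Delta)\in[q/p,\,x].$$
Suppose the miner, at $(1,h,1)$, waits until the lead is next $1$ or $-1$. She returns to lead 1 with probability $1-p^2$. Let $k(h,j)$ be the probability that she returns with stake $j\ge1$. It is a polynomial in $q$ and $\gamma$.

Suppose that stake $j$ is then worth $j+1-\rho+G(j)$ at lead 1, and $V(j)$ at lead $-1$. By Appendix A.3, her advantage over overriding at once is
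$$A(h)+p^2\big(\gamma V(1)+\gamma\delta V(2)+\delta^2V(h+2)\big),\tag{5.1}$$
where
$$A(h)=p^2(u-\delta-\delta^2h)+\sum_{j\ge1}k(h,j)G(j).$$

For $S_L$ we have $V=0$, and a round gains $q-\rho+qG(0)$ on average. So $\rho_L$ is determined by
$$G(h)=A(h)\ \ (h<L),\qquad G(h)=0\ \ (h\ge L),\qquad G(0)=\Delta.\tag{5.2}$$
This is a finite linear system in $G$ and $\rho$. The kernel is strictly substochastic, so the first two conditions determine $G$ as a nonincreasing affine function of $\rho$. The third then determines $\rho$. Hence $\rho_L$ and $\sigma_L:=-A(L)$ are rational functions. For example,
$$\sigma_0=p^2(\delta-x),\qquad \Delta_1:=\frac{\rho_1}{q}-1=\frac{p^2(x-\delta)}{1+p^2x},\qquad\sigma_1=p^2\delta^2-\Delta_1 .$$

Now consider all rounds that stop on reaching lead $-1$, if not earlier. Let $\tilde\rho$ be their best revenue, and let $\tilde W,\tilde C$ be the values of this restricted problem at price $\tilde\rho$, with $f=1$. The proofs of Lemmas 5 and 7 apply unchanged. So $\tilde\rho$ is continuous, and it is attained by $S_L$, where $L$ is the least $h$ with $\tilde C(1,h)\le h+1-\tilde\rho$.

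For $\ell<L$, the strategy $S_\ell$ reaches $(1,\ell,1)$ with positive probability and overrides there at a loss. So this $L$ is the least maximizer of $\rho_\ell$.

**Lemma 10.** *At price $\rho_L$, the least maximizer satisfies $u-\delta\le\delta^2L$. If $L\ge1$, then also*
$$0<\Delta\le u-\delta\qquad\text{and}\qquad p^2\delta^2(L-1)<u-\delta .$$
*In particular $L=0$ if and only if $x\le\delta$.*

*Proof.* Here $G(h)=\tilde W(1,h)-(h+1-\rho)$ is nonincreasing, so $0\le G\le\Delta$. The first inequality follows from $A(L)\le0$. If $L\ge1$, then
$$0<\Delta=A(0)\le p^2(u-\delta)+(1-p^2)\Delta,$$
which gives the second. The third follows from $0<A(L-1)\le u-\delta-p^2\delta^2(L-1)$.

Finally, $L=0$ gives $x=u\le\delta$, while $L\ge1$ gives $x>u>\delta$. ∎

## 6 The $\gamma,q$ Phase Space

### 6.1 No-trail vs. trailing

*Proof of Theorem 3(a).* Suppose that $S_L$ is optimal. With positive probability it abandons at $(-1,L+1)$, and with positive probability it overrides at $(1,L,1)$. By Lemma 6 both moves are tight. The first gives $J_1(L+1)\le W(-1,L+1)=0$. The second says that (5.1), with $h=L$ and $V=J_1$, is nonpositive. This is (2.2).

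Conversely, assume (2.2), and set $\rho=\rho_L$. Write $h\vee L=\max(h,L)$ and define
$$\hat W(z,h,f)=\begin{cases}\tilde W(z,h)&z\ge1,\\ -p\rho+q\tilde W(1,h)+pf\gamma h+p(1-f\gamma)J_1(h+1)&z=0,\\ J_{-z}(h\vee L)&z\le-1.\end{cases}$$
This function vanishes at the origin, and its increments in $h$ lie in $[0,1]$. It is therefore nonnegative and at least the stopping payoff. We check that waiting one block and then collecting $\hat W$ is worth at most $\hat W$. Note that $J_1(h\vee L)=J_1(h)$, because $J_1$ vanishes up to $L+1$.

- For $z=0$, there is equality by definition.
- For $z<0$, note that $\tilde W(1,h)\le J_{-1}(h\vee L)$, and hence $\hat W(0,h,0)\le J_0(h\vee L)$. So waiting is worth at most $c_{-z}(h\vee L)$.
- For $z\ge2$ and $f=1$, waiting is worth $\tilde C(z,h)$.
- For $z=1$ and $f=1$, waiting is worth $\tilde C(1,h)+p^2\delta(\gamma J_1(2)+\delta J_1(h+2))$. For $h<L$ the added term is zero. For $h=L$ the required inequality is (2.2). It persists for $h>L$, since the worth of waiting has increments at most 1.
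- For $z\ge1$ and $f=0$, waiting is worth no more than with $f=1$, since $\hat W(z-1,h+1,1)\le h+\hat W(z-1,1,1)$.

Thus $M-\rho N+\hat W$ is a supermartingale in the race. By optional stopping and Fatou's lemma, no round has positive expected gain. Lemma 6 gives $\rho^*=\rho_L$. ∎

### 6.2 Standard vs. all other strategies

*Proof of Theorem 2, except its last sentence.* By Lemma 10, $L=0$ means $x\le\delta$, which forces $q\le\frac13$. Then $J_1(1)=0$ by Lemma 9, and (2.2) reduces to
$$x\le\delta\,(1-X(q)).$$
This inequality itself implies $x\le\delta$, so it characterizes the Standard region.

Since $J_1(1)=0$, the slope bound gives $X\le r^{-2}\le\frac14$. The function $X$ is continuous, and Appendix A.4 shows that it is nondecreasing. Hence $\gamma^*$ is continuous and strictly decreasing. It agrees with the Eyal–Sirer curve $x=\delta$ exactly where $X=0$. Appendix A.4 also locates $q_0$ and $q_1$. ∎

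### 6.3 The extent of the regions

*Proof of Theorem 3(b).* For $q\le\frac13$, Lemmas 8(b) and 9 show that $J_1(h)=0$ for $h\le1/q-3$. Since $\sigma_L\ge0$ for the least maximizer,
$$L\le1/q-5\quad\Longrightarrow\quad\text{the point lies in }\mathcal P_L.\tag{6.1}$$

Fix $\ell\ge1$, and consider the open set where $\ell-\frac23<(x-\delta)/\delta^2<\ell-\frac13$. There $L\ge1$, and Lemma 10 gives $\Delta\le x-\delta$. Hence
$$u-\delta=x-\delta-x\Delta=(1+O(q))(x-\delta).$$
For small $q$, Lemma 10 now forces $L=\ell$, and (6.1) applies. ∎

*Proof of Theorem 3(c).* The region $\mathcal T=\{\rho^*>\tilde\rho\}$ is relatively open by continuity. Outside it $J_1(L+1)=0$, so
$$L+1\le b_1\le\frac1y-\frac1{1-y}.\tag{6.2}$$
Lemma 10 then gives $q/p-\delta\le\delta^2L<\delta^2/(pq)$. Thus $q^2<q\delta+\delta^2$, that is, $q<\varphi\delta$. Appendix A.5 shows that (6.2) also forces $q<\frac38$.

For sharpness, fix $1<\lambda<\varphi$, put $\delta=q/\lambda$ and let $q\to0$. Lemma 10 gives $L\sim\lambda(\lambda-1)/q$. Since $\lambda(\lambda-1)<1$, (6.1) applies for small $q$. ∎

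### 6.4 Every trailing point is its own phase

The give-up thresholds of an optimal strategy reveal $q$ through their growth rate, and $\rho^*$ through their leading constant. We need two more facts: $\rho^*$ then determines $\gamma$, and the strategy actually meets those thresholds.

**Lemma 11.** *If $\rho^*(q,\gamma)>q$ and $\gamma'>\gamma$, then $\rho^*(q,\gamma')>\rho^*(q,\gamma)$.*

*Proof.* We first show that the optimal round at $(q,\gamma)$ hides its first block. Suppose instead that $C(1,0)\le1-\rho$, where $\rho=\rho^*$. By Lemma 5(b), overriding is then optimal at every state with lead 1, so $W(-1,h)=J_1(h)$.

From $C(0,0)=0$ we get $J_1(1)=\Delta/r>0$. Lemma 9 then gives $q>0.36$, and (4.3) gives $J_1(2)\ge J_1(1)+P_1$. Applying (5.1) with $h=0$, $G=0$ and $V=J_1$ yields $0<u\le\delta(1-J_1(2))$. Therefore
$$1\ge u+J_1(2)\ge x(1-\Delta)+\frac\Delta r+P_1\ge\frac1r+\frac1{r^2}+\frac1{1+r+r^2},$$
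where the last step uses $\Delta\le1/r<x$. But $r<\frac{16}9$, so the right side exceeds $1.04$. This is a contradiction.

Now couple the letters so that every block that is friendly at $\gamma$ is friendly at $\gamma'$, and use the same stopping time at both points. At $\gamma'$ this is a randomized round. By (3.1), $N$ is unchanged and $M$ does not decrease.

With positive probability the first block is hers, all later blocks of the round are standard, and the third block is friendly only at $\gamma'$. On this event $M$ increases from 0 to 1. ∎

**Lemma 12.** *Let $\pi$ be an optimal regenerative strategy at a point of $\mathcal T$. For all large $d$, locally uniformly in the point, $\pi$ reaches $(-d,h)$ with positive probability for every integer $h\ge b_d-3$.*

*Proof.* All decisions of $\pi$ are tight, so it overrides only at lead 1. Suppose it never waited at lead $-1$. Adding any declined matches would then give, by (3.1), a randomized no-trail round with revenue at least $\rho^*$. This contradicts $\rho^*>\tilde\rho$.

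So with positive probability $\pi$ waits on the first visit of a cycle to lead $-1$, say at $(-1,h')$. Lemma 5(c) gives $h'\le\bar L+1$, and Lemma 5(b) gives $C(-1,h)>0$ for $h>h'$. By Lemma 5(e), $\pi$ also waits at ties. Alternating her blocks with standard blocks therefore leads to every $(-1,h)$ with $h>h'$.

For large $d$ and $h\ge b_d-3$, (4.2) gives
$$h-d>\max\{\bar L+1,b_1,\dots,b_{d-1}\}.$$
Hence $\pi$ must wait at each state $(-j,h-d+j)$ with $1\le j<d$. A run of standard blocks takes it through these states to $(-d,h)$. ∎

*Proof of Theorem 4(a) and (b).* By Lemma 12, (4.4) and Lemma 8(c), for every large $d$ the strategy does both of the following at deficit $d$ with positive probability:

- it waits with some stake in $(b_d,b_d+1]$;
- it abandons with some stake in $[b_d-3,b_d-1)$.

This proves (a).

Suppose the strategy is regenerative and optimal at $(q,\gamma)$ and $(q',\gamma')$ in $\mathcal T$, with $\gamma\le\gamma'$. A history that is possible at the first point is possible at the second, so these decisions are tight there too. By (4.4), $b_d-3\le\theta_d'\le b_d+1$ for all large $d$.

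By (4.2) and Lemma 8(c), the growth rates give $q=q'$. The leading constants then give $\rho^*(q,\gamma)=\rho^*(q,\gamma')$, and Lemma 11 gives $\gamma=\gamma'$. ∎

### 6.5 Dense kinks

*Proof of Theorem 4(c).* Fix $\gamma$ and an interval $I=[q_-,q_+]$ with $q_-<q_+$ and $I\times\{\gamma\}\subset\mathcal T$. It suffices to find one point of $I$ where $\rho(q):=\rho^*(q,\gamma)$ is not differentiable. All constants below depend only on $I$ and $\gamma$.

*A point of indifference.* We have $\theta_d(q_-)/\theta_d(q_+)\to\infty$. For large $d$, choose an integer $h$ strictly between these two thresholds. Then $c_d(h)$, at price $\rho(q)$, changes sign on $I$. So it vanishes at an interior point $q_*$, where $h=\theta_d$.

Let $\kappa$ be the optimal chase from this state at $q_*$, among those that take at least one step. Let $\tau_0$ be the optimal round at $q_*$, which abandons at $(-d,h)$. Let $\tau_1$ be the same round, except that it follows $\kappa$ from that state. Keep these rules fixed as $q$ varies. Let $\psi,g_0,g_1$ be the expected gains of $\kappa,\tau_0,\tau_1$ at price $\rho(q)$. Then
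$$g_0,g_1\le0,\qquad g_0(q_*)=g_1(q_*)=\psi(q_*)=0,\qquad g_1-g_0=w\psi,$$
where $w(q)$ is the probability that $\tau_0$ reaches $(-d,h)$. The function $w$ is continuous, and it is positive by Lemma 12.

Suppose that $\rho$ is differentiable at $q_*$. Then so are $g_0$ and $g_1$, and both have a maximum there. It follows that $\psi'(q_*)=0$. Also, the revenue of $\tau_0$ touches $\rho$ from below at $q_*$, so $|\rho'(q_*)|\le K$ by Lemma 7.

*The derivative of $\psi$.* For large $d$ we have $\theta_{d+j}-\theta_d\ge j^2$ for all $j\ge1$. After $t$ blocks the stake is at most $\theta_d+t$. So $\kappa$ continues only if the deficit has grown by at most $\sqrt t$. By Lemma 7, $|\partial_q\mathbb EN|\le K$ for $\kappa$, independently of $d$.

A winning word with $n$ standard blocks has $n+d+1$ of her blocks. Its probability has logarithmic derivative
$$\frac{n+d+1}{q}-\frac np\ge\frac{d+1}{q}.$$
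Only winning words contribute to $M$. At $q_*$ we have $\mathbb EM=\rho\,\mathbb EN\ge q\,\mathbb EN$ and $\mathbb EN\ge p>\frac12$. Hence, for large $d$,
$$\psi'(q_*)=\partial_q\mathbb EM-\rho'\,\mathbb EN-\rho\,\partial_q\mathbb EN\ \ge\ (d+1-K)\,\mathbb EN-K>0 .$$
This contradicts $\psi'(q_*)=0$. ∎

*Proof of the last sentence of Theorem 2.* Take $I\subset(q_1,q_0)$ and the price $\rho(q)=q$, and choose $d,h,q_*,\kappa$ in the same way. The last computation gives $\psi'(q_*)>0$.

Let $\tau_0$ now be the optimal chase at $q_*$ from deficit 1 and stake 2, and modify it to $\tau_1$ as before. Since $c_1(2)=X>0$, the path in Lemma 12 shows that $w>0$. Both $g_0$ and $g_1$ are differentiable and touch $X$ from below at $q_*$, and their derivatives there differ by $w\psi'>0$. So $X$ is not differentiable at $q_*$, and neither is $\gamma^*$. ∎

### 6.6 Comments

- In $\mathcal T$, a regenerative strategy with a fixed trailing depth, such as those of [5, 10], is never optimal. Neither is one obtained by truncating the state space.
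- Formula (2.1) contains the unknown $\rho^*$. In $\mathcal T$, this number and the finitely many thresholds not covered by (4.4) are specified only through the stopping problem of Section 3.
- All results concern the model of Section 2.1. We do not treat several secret branches, several strategic miners, or network delays.

## 7 Summary and Conclusions

When all strategies of the model compete, the phase space still has three parts, as in Shomer's chart [4], but their structure is different. The Standard region is bounded by the Eyal–Sirer curve for $\gamma\ge0.212\ldots$, and by a curve with dense kinks for smaller $\gamma$. There are infinitely many no-trail phases with rational revenues, and each reaches the corner $q=0$, $\gamma=1$.

Everywhere else the miner should work from behind. At large deficits, each further block of deficit requires a stake about $p/q$ times larger. These thresholds encode both parameters, so this region contains a continuum of different optimal strategies, and the optimal revenue is analytic on no open part of it.

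## Appendix A: Calculation Details

### A.1 One stage

Let $w_d=\mathbb E[s^H;\text{win}]$ and $\ell_d=\mathbb E[s^H;\text{loss}]$ for stage $d$. Then $w_0=q$ and $\ell_0=ps$. Conditioning on the first block gives $w_d=q(w_{d-1}+\ell_{d-1}w_d)$ and $\ell_d=ps+q\ell_{d-1}\ell_d$. By induction,
$$w_d=\frac{q^{d+1}}{Q_d(ys)},\qquad \ell_d=ps\,F_d(ys),\qquad\text{where } F_d=\frac{Q_{d-1}}{Q_d}.\tag{A.1}$$
Since $Q_d(pq)=(p^{d+2}-q^{d+2})/(p-q)$, this gives the stated $P_d$.

We have $F_0=1$ and $F_d=1/(1-yF_{d-1})$. So $F_d$ is a power series with nonnegative coefficients, and $F_d(pq)\le1/p$. Put $a_d=yF_d'/F_d=\mathbb E[H-1\mid\text{loss}]$. Then $a_0=0$ and
$$a_d=yF_{d-1}F_d\,(1+a_{d-1})\le(1+a_{d-1})/r .$$
By induction, $a_d$ lies in $[0,x]$ and is nondecreasing in $y$. Also
$$e_d:=\mathbb E[H\mid\text{win}]=-yQ_d'/Q_d=a_1+\dots+a_d .$$

By Wald's identity, the stage has mean length $T=(1-(d+2)P_d)/(p-q)$. Its expected gain is
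$$P_d(h+1-\rho+e_d)-p\rho T=P_d(h-b_d).$$
Summing the geometric series in (2.1) completes (4.2).

### A.2 Proof of Lemma 9

For $q\le0.36$ we have $r\ge\frac{16}9$, $x\le\frac97$ and $y\le0.2304$. Since $\rho\ge q$, for $d\ge1$
$$b_{d+1}-b_d\ge p(1+r+r^2)-x>1.$$
Also
$$b_1\ge\frac1q-\frac1{1-y}>1.47,\qquad b_2\ge\frac1q+p(1+r+r^2)-\frac1{1-2y}>4.72>3+x^2.$$
By Lemma 8(b), $J_2(h)\le r^{-3}(h-3)^+$. In stage 1, $\mathbb P(H=k+1,\text{loss})=py^k$. So for $d=h=1$ the second term in the maximum in (4.3) is at most
$$-0.47P_1+pr^{-3}\sum_{k\ge1}(k-1)y^k=P_1\Big(-0.47+\frac{q^3}{1-y}\Big)<0 .$$
Hence $J_1(1)=0$. ∎

### A.3 Formula (5.1)

Take $G=V=0$ first, and compare with overriding at once.

- If the first block is hers, the mean extra gain is $\mu=(1-\rho)p/(p-q)$.
- If a standard block is followed by one of hers, the extra gain is $1-\rho$.
- After two standard blocks the stake $j$ is $1$, $2$ or $h+2$, with probabilities $\gamma$, $\gamma\delta$ and $\delta^2$. The extra gain is $1-\rho-j$, whose mean is $-\rho-\delta-\delta^2h$.

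Since $q\mu+pq(1-\rho)-p^2\rho=p^2u$, adding the terms in $G$ and $V$ gives (5.1).

A return to lead 1 after exactly $n\ge1$ standard blocks has probability $\beta_n=\frac1n\binom{2n-2}{n-1}y^n+y\mathbf 1_{n=1}$. Conditioning on the last switch gives
$$k(h,j)=\gamma\delta^{j-1}\Big(1-p^2-\sum_{n=1}^{j-1}\beta_n\Big)+\mathbf 1_{j>h}\,\delta^{j-h}\beta_{j-h}.$$

### A.4 The function $X$

Let $\rho=q\le\frac13$, and write $F_d(y)=\sum_kn_{d,k}y^k$ with $n_{d,k}\ge0$. By (A.1), the functions $\bar J_d=J_d/P_d$ satisfy
$$\bar J_d(h)=\max\Big\{0,\ h-b_d+F_{d+1}(y)\sum_kn_{d,k}\,y^{k+1}\bar J_{d+1}(h+k+1)\Big\}.$$
The weights are nondecreasing in $q$, and $b_d=\sum_{j=2}^{d+1}p(1+r+\dots+r^{j-1})-e_d$ is nonincreasing. So every truncation of this recursion is nondecreasing in $q$. Since $P_1$ increases with $q$, $X=P_1\bar J_1(2)$ is nondecreasing too.

Keeping two stages in (4.3) gives
$$Y(q)=\frac{q^2(2-b_1)}{1-y}+\frac{pq^3}{1-2y}\sum_{k\ge0}y^k(k+3-b_2)^+ .$$
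By (A.1), if both stages are played, stage 3 is entered with stake $4+k$ with probability $p^2(2y)^k$. At $q=\frac13$ we have $b_3=\frac{50}3-\frac{46}{31}>15$, so Lemma 8(b) gives $J_3(h)\le r^{-4}(h-14)^+$ for all $q\le\frac13$. The omitted terms are therefore at most
$$\frac{q^4}{p^2}\cdot\frac{(2y)^{11}}{(1-2y)^2}<1.3\cdot10^{-5}.$$
Thus $Y^+\le X\le(Y+1.3\cdot10^{-5})^+$. Direct evaluation gives:

| $q$ | values | conclusion |
|---|---|---|
| $0.3058$ | $b_1\approx2.000614$, $b_2\approx7.3799$, $Y<-5\cdot10^{-5}$ | $X=0$ |
| $0.3059$ | $b_1\approx1.999483<2$ | $X>0$ |
| $0.32939$ | $0.034641<Y<0.034643$, $1-x>0.034669$ | $\gamma^*>0$ |
| $0.32940$ | $X\ge X(0.32939)>0.03464$, $1-x<0.03459$ | $\gamma^*<0$ |

This locates $q_1$ and $q_0$, and gives $0.2120<\gamma^*(q_1)<0.2127$.

### A.5 The bound $\frac38$

Suppose a point outside $\mathcal T$ has $q\ge\frac38$. Then (6.2) gives $L<2$, and $x>1$ gives $L\ne0$. So $L=1$.

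Put $v=\Delta/p^2$. By (5.2) and Lemma 10, $v=u-\delta\le\delta^2\le1$. Hence $x(1-\Delta)=v+\delta\ge v+\sqrt v$. From $b_1\ge2$ we get
$$\Delta\ge2q-1+\frac q{1-y},$$
and the right side increases with $q$. We apply these inequalities three times.

- From $q\ge0.375$ we get $\Delta>0.239$ and $v>0.61$. So $x>1.8$ and $q>0.39$.
- From $q>0.39$ we get $\Delta>0.29$ and $v>0.77$. So $x>2.3$ and $q>0.41$.
- From $q>0.41$ we get $\Delta>0.36>p^2$. So $v>1$, a contradiction.

## Bibliography

[1] S. Nakamoto. *Bitcoin: A peer-to-peer electronic cash system.* 2008.

[2] I. Eyal and E. G. Sirer. *Majority is not enough: Bitcoin mining is vulnerable.* arXiv:1311.0243.

[3] L. Bahack. *Theoretical Bitcoin attacks with less than half of the computational power.* arXiv:1312.7013.

[4] A. Shomer. *On the phase space of block-hiding strategies in Bitcoin-like networks.* arXiv:1402.4233.

[5] K. Nayak, S. Kumar, A. Miller and E. Shi. *Stubborn mining: Generalizing selfish mining and combining with an eclipse attack.* IEEE EuroS&P, 2016.

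[6] A. Sapirshtein, Y. Sompolinsky and A. Zohar. *Optimal selfish mining strategies in Bitcoin.* arXiv:1507.06183.

[7] A. Kiayias, E. Koutsoupias, M. Kyropoulou and Y. Tselekounis. *Blockchain mining games.* arXiv:1607.02420.

[8] C. Grunspan and R. Pérez-Marco. *Three variations of heads or tails game for Bitcoin.* arXiv:2405.04168.

[9] A. Sakurai, T. Nakai and K. Shudo. *Near-tight theoretical bounds for incentive compatibility in Bitcoin mining.* arXiv:2607.24415.

[10] C. Grunspan and R. Pérez-Marco. *On profitability of trailing mining.* arXiv:1811.09322.

[11] M. Doger and S. Ulukus. *When should selfish miners double-spend?* arXiv:2501.03227.

[12] S. Lee. *Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies.* arXiv:2612.24760.

[13] T. S. Ferguson. *Optimal Stopping and Applications.* Electronic text, UCLA.

[14] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
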